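# Certifying Stochastic Flows from Their Coefficients: Growth Exponents and Strong Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic differential equation can have a global solution from each fixed initial point while its flow sends exceptional points to infinity in finite time. An equation is *strongly complete* if, almost surely, no initial point explodes. Known sufficient conditions restrict the growth of the derivatives of the coefficients. Li and Scheutzow showed that some restriction is needed even for bounded smooth coefficients, but the location of the boundary has remained open. We determine it. Suppose that on the ball of radius $R$ the diffusion coefficient has size at most $a(R)$ and Lipschitz constant at most $L(R)$, and the drift has size at most $\beta(R)$. For admissible bounds, all such Itô equations are strongly complete if and only if $\int^\infty dR/(\beta+aL)=\infty$. No bound on the derivative of the drift is needed. For $a=R^q$ and $L=R^\sigma$, the critical line is $q+\sigma=1$. The reachable radius is at most polynomial in time below this line and at most exponential on it. Above it, the flow can explode instantly, even in the plane with no drift and one Brownian motion.

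## 1 Introduction

A stochastic flow moves all initial points with the same realization of the noise. Consider the Itô equation
$$
dX_t=b(X_t)\,dt+v(X_t)\,dW_t,\qquad X_0=x\in\mathbb R^d, \tag{1}
$$
where $W$ is an $m$-dimensional Brownian motion and $b$ and $v=(v_1,\dots,v_m)$ are locally Lipschitz. Let $\zeta(x)$ be the explosion time. The equation is *complete* if $\mathbb P(\zeta(x)=\infty)=1$ for every $x$. It is *strongly complete* if $\mathbb P(\zeta(x)=\infty\text{ for all }x)=1$. The second property is the one needed to treat the solution as a continuous random map of the whole space.

Linear growth of the coefficients gives completeness, and a global Lipschitz bound gives strong completeness [12]. The Lipschitz constants may also be allowed to grow slowly [7, 13, 17]. They cannot be left unrestricted, because of the bounded smooth counterexample of Li and Scheutzow [14]. This leaves the question of how fast they may grow. To our knowledge, no linear-growth counterexample with polynomially growing derivatives was known, and no matching pair of necessary and sufficient conditions.

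We answer the question using the description of residual networks by Gu, Tyrrell, Sahai and Katsoulakis [8]. They assign to a vector field a growth exponent $q$ and a Jacobian sensitivity exponent $\sigma$, and evaluate the sensitivity at the reachable radius. For the diffusion coefficient, these exponents are defined by
$$
|v(x)|\le CR^q,\qquad |v(x)-v(y)|\le CR^\sigma|x-y|\qquad(|x|,|y|\le R,\ R\ge1). \tag{2}
$$
For a deterministic flow, the threshold for explosion is $q=1$, whatever the value of $\sigma$. For a stochastic flow, the two exponents add (Tab. 1).

**Table 1.** Worst-case regimes for $0\le q\le\sigma+1$, $\sigma\ge0$, and drift of size $O(R^{q+\sigma})$.

| Regime | Radius reached from a fixed ball by time $t$ | Time to reach radius $M$ | Always strongly complete |
|---|---|---|---|
| $q+\sigma<1$ | $\Theta(t^{1/(1-q-\sigma)})$ | $\Theta(M^{1-q-\sigma})$ | yes |
| $q+\sigma=1$ | $e^{\Theta(t)}$ | $\Theta(\log M)$ | yes |
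| $q+\sigma>1$ | infinite with positive probability | $O(1)$ on that event | no |

**The critical exponent $q+\sigma$.** The time reversal of (1) contains the drift $\sum_k(\nabla v_k)v_k$. By the product rule in the exponent arithmetic of [8], this term has growth exponent at most $q+\sigma$. If it is superlinear and points inward, the reversed process comes down from infinity. The forward flow must then carry some point out to infinity, even if each fixed point moves as a martingale.

**From local sensitivity to a global certificate.** We show that nothing in the flow moves faster. Where the noise has size $a$ and Lipschitz constant $L$, and the drift has size $\beta$, the image of a set advances at speed $O(\beta+aL)$. Applying this at the current reachable radius gives an integral test.

We make two contributions.

1. **A certificate that does not involve the derivative of the drift.** Divergence of $\int^\infty dR/(\beta+aL)$ implies strong completeness, with a tail bound on the reachable radius (Theorem 3.2).
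2. **Matching counterexamples.** Whenever the integral converges, some smooth planar equation with these bounds explodes instantly (Theorem 3.4). For power laws, one Brownian motion suffices (Theorem 4.1).

## 2 Related work

**Deterministic growth criteria.** Solutions of $\dot x=b(x)$ are global when $\int^\infty dR/\beta(R)=\infty$ [18]. The work [8] studies the discrete counterpart for residual networks and adds the exponent $\sigma$ to control the adjoint recursion. We take from it the pair of envelopes, their evaluation at the reachable radius, and the constraint $q\le\sigma+1$. It does not consider stochastic flows.

**Moment criteria.** Li [13] derives strong completeness from moments of the derivative flow, and already trades growth of the coefficients against growth of their derivatives. Fang, Imkeller and Zhang [7] allow local Lipschitz constants $O(\log R)$ for the drift and $O(\sqrt{\log R})$ for the noise. Criteria based on monotonicity or exponential moments appear in [2, 17]. These methods reach polynomial derivative growth for sublinear coefficients, so the sufficiency of $q+\sigma\le1$ for well-behaved drifts is not our main point. They require quantitative control of the one-sided Lipschitz constant of the drift, which Theorem 3.2 removes.

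**Pathwise criteria.** Davie [4] gives an integral test for rough differential equations that is sharp over all drivers of finite $p$-variation. Riedel and Scheutzow [16] and Li and Ying [15] treat unbounded drifts and, in [15], unbounded derivatives. For Brownian drivers, rough-path methods need bounds on more than one derivative of $v$. Our counterexamples concern almost every Brownian path rather than a constructed driver. The dyadic comparison in App. A.1 is a sewing argument in the spirit of [4, 9].

**Dispersion and counterexamples.** Cranston, Scheutzow and Steinsaltz [3] proved that sets spread at most linearly under flows with bounded Lipschitz coefficients. Proposition A.2 is such a bound, with a constant independent of the Lipschitz constant of the drift. Elworthy [5] gave a complete equation with quadratic coefficients that is not strongly complete. The bounded example of [14] is built by homogenization. Ours use instead the classical link between flows and decay at infinity of diffusion semigroups [6, 13].

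## 3 Forward and backward certification

Matrix norms are Frobenius norms, and $B_R$ is the closed ball of radius $R$ about the origin. For globally Lipschitz coefficients, (1) has a jointly continuous version $X_{s,t}(x)$ that almost surely consists of homeomorphisms and satisfies $X_{u,t}\circ X_{s,u}=X_{s,t}$ [12, Sec. 4.5].

If two such equations coincide on an open set, their trajectories agree until they leave it. This holds for all initial points at once, by continuity from the rational ones. Truncation therefore defines $X_t(x)$ for locally Lipschitz coefficients, continuously on the open set $\{t<\zeta(x)\}$. The *reachable radius*
$$
\mathcal R_t(r)=\sup\{|X_s(x)|:\ x\in B_r,\ s\le t,\ s<\zeta(x)\}
$$
is finite exactly when $\zeta>t$ throughout $B_r$.

### 3.1 Forward flow: reachable-set growth

**Assumption 3.1 (Growth and sensitivity envelopes).** The coefficients are locally Lipschitz. There are nondecreasing functions $a>0$, $L>0$ and $\beta\ge0$ on $[1,\infty)$ such that
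$$
|v(x)|\le a(R),\qquad |v(x)-v(y)|\le L(R)|x-y|,\qquad |b(x)|\le\beta(R)\qquad(x,y\in B_R).
$$

Write $\omega=\beta+aL$. We call the envelopes *admissible* if $a(R)\le C_0RL(R)$ for some $C_0\ge1$. This is the general form of $q\le\sigma+1$. It loses nothing: since $|v|\le|v(0)|+RL(R)$ on $B_R$, we can always lower $a$ to satisfy it with $C_0=1+|v(0)|/L(1)$.

**Theorem 3.2 (Reachable-radius bound).** *Under Assumption 3.1 there are $\kappa,\gamma>0$, depending only on $d$, $L(1)$ and $|v(0)|$, such that*
$$
\mathbb P\big(\mathcal R_t(r)\ge R\big)\le\exp\Big(\kappa t-\gamma\int_{2r}^R\frac{ds}{\omega(s)}\Big)\qquad(t\ge0,\ r\ge1,\ R\ge2r). \tag{3}
$$
*In particular, (1) is strongly complete if*
$$
\int_1^\infty\frac{dR}{\beta(R)+a(R)L(R)}=\infty. \tag{4}
$$

The proof is in App. A. Applying Borel–Cantelli to (3) at integer times gives $\int_{2r}^{\mathcal R_t(r)}ds/\omega(s)=O(t)$ almost surely. This yields the upper bounds on the radius in Tab. 1.

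### 3.2 Backward flow: descent from infinity and sharpness

For smooth coefficients, let $Z$ be the diffusion with generator
$$
\mathcal GU=\tfrac12\sum_k\nabla^2U(v_k,v_k)+\Big(\sum_k(\nabla v_k)v_k-b\Big)\cdot\nabla U. \tag{5}
$$
Write $Z^z$ for the process started at $z$. We say that (1) *explodes instantly* if $\inf_x\zeta(x)=0$ almost surely.

**Lemma 3.3 (Backward certificate of explosion).** *Let $b,v$ be smooth. Let $\mathcal O$ be an open set such that $Z$, started in $\mathcal O$, neither leaves $\mathcal O$ nor explodes.*

*(i) For $z\in\mathcal O$ and $t>0$,*
$$
\mathbb P\big(\mathcal R_t(r)\ge|z|\big)\ge\frac1t\int_0^t\mathbb P(|Z^z_s|\le r)\,ds.
$$

*(ii) Suppose $U\ge0$ is smooth on $\mathcal O$ and $\mathcal GU\le C-F$, where $F\ge0$ and $F(z)\to\infty$ as $|z|\to\infty$. If $U$ is bounded along some sequence $z_n\in\mathcal O$ with $|z_n|\to\infty$, then (1) explodes instantly.*

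**Theorem 3.4 (The integral test is exact).** *Let $a,L,\beta$ be admissible envelopes for which the integral in (4) is finite. For every $d\ge2$ and $m\ge4$ there are smooth coefficients satisfying Assumption 3.1 for which (1) explodes instantly.*

The proofs are in Apps. B.1 and B.2. Thus (4) is necessary and sufficient for all equations with given admissible envelopes to be strongly complete. The restriction $d\ge2$ is needed, since on the line the flow preserves order and completeness implies strong completeness.

## 4 From the integral test to critical exponents

For power laws, Theorem 3.2 gives strong completeness whenever $q+\sigma\le1$ and the drift grows at most linearly. The converse holds in the smallest possible setting.

**Theorem 4.1 (One Brownian motion).** *Let $\sigma\ge0$ and $0\le q\le\sigma+1$. There is a smooth field $v:\mathbb R^2\to\mathbb R^2$ satisfying (2) such that $dX=v(X)\,dW$, with $W$ scalar, is complete and has the following property.*

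*(i) If $q+\sigma>1$, it explodes instantly.*

*(ii) If $q+\sigma\le1$, there is $c>0$ such that $\mathbb P(\mathcal R_{t(R)}(3)\ge R)\ge c$ for all $R\ge3$, where $t(R)=2\int_1^Rs^{-q-\sigma}ds$.*

Part (ii) shows that the rates in Tab. 1 are attained with probability bounded away from zero. Nondegeneracy of the noise does not move the threshold for bounded coefficients.

**Proposition 4.2 (Brownian one-point motion).** *For every $\sigma>1$ there is a smooth $v:\mathbb R^2\to\mathbb R^{2\times4}$ satisfying (2) with $q=0$ and $vv^\top=I$, for which $dX=v(X)\,dW$ explodes instantly. Each fixed initial point performs a standard planar Brownian motion.*

The proofs are in Apps. B.3 and B.2, respectively. Tab. 2 gives the logarithmic boundary at the two ends of the critical line.

**Table 2.** Consequences of Theorems 3.2 and 3.4 for large $R$ and any $\varepsilon>0$. The drift in the middle column may be any locally Lipschitz field of size $O(R\log R)$.

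| Size of $v$ | $L(R)$ ensuring strong completeness | $L(R)$ admitting a driftless counterexample |
|---|---|---|
| $O(1)$ | $R\log R$ | $R(\log R)^{1+\varepsilon}$ |
| $O(R)$ | $\log R$ | $(\log R)^{1+\varepsilon}$ |

In particular, a globally Lipschitz $v$ and a locally Lipschitz drift of linear growth always give a strongly complete equation.

## 5 Conclusion and Discussion

The exact growth condition for strong completeness is Wintner's condition with the speed $\beta$ replaced by $\beta+aL$. The sensitivity of the noise contributes to the speed of the reachable set. The sensitivity of the drift does not.

The test characterizes classes of equations defined by envelopes, and an individual equation may fail it and still be strongly complete. It uses the full size of the drift, so it does not replace the criteria of [2, 17] for strongly dissipative drifts. Finally, we proved sharpness with one Brownian motion for power laws only; for general envelopes we used four.

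## References

1. E. Carlen, P. Krée. $L^p$ estimates on iterated stochastic integrals. *Ann. Probab.* 19, 1991.
2. S. Cox, M. Hutzenthaler, A. Jentzen. Local Lipschitz continuity in the initial value and strong completeness for nonlinear stochastic differential equations. *Mem. Amer. Math. Soc.*, 2024.
3. M. Cranston, M. Scheutzow, D. Steinsaltz. Linear bounds for stochastic dispersion. *Ann. Probab.* 28, 2000.
4. A. M. Davie. Differential equations driven by rough paths: an approach via discrete approximation. *Appl. Math. Res. Express*, 2008.
5. K. D. Elworthy. Stochastic dynamical systems and their flows. In *Stochastic Analysis*, Academic Press, 1978.
6. K. D. Elworthy. Stochastic flows and the $C_0$-diffusion property. *Stochastics* 6, 1982.
7. S. Fang, P. Imkeller, T. Zhang. Global flows for stochastic differential equations without global Lipschitz conditions. *Ann. Probab.* 35, 2007.
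8. H. Gu, M. Tyrrell, T. Sahai, M. A. Katsoulakis. Certifying residual architectures from their primitives: growth exponents and criticality. arXiv:2607.14576, 2026.
9. M. Gubinelli. Controlling rough paths. *J. Funct. Anal.* 216, 2004.
10. N. Ikeda, S. Watanabe. *Stochastic Differential Equations and Diffusion Processes*. 2nd ed., North-Holland, 1989.
11. R. Khasminskii. *Stochastic Stability of Differential Equations*. 2nd ed., Springer, 2012.
12. H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.
13. X.-M. Li. Strong $p$-completeness of stochastic differential equations and the existence of smooth flows on noncompact manifolds. *Probab. Theory Related Fields* 100, 1994.
14. X.-M. Li, M. Scheutzow. Lack of strong completeness for stochastic flows. *Ann. Probab.* 39, 2011.
15. X.-M. Li, K. Ying. Strong completeness of SDEs and non-explosion for RDEs with coefficients having unbounded derivatives. arXiv preprint, 2025.
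16. S. Riedel, M. Scheutzow. Rough differential equations with unbounded drift term. *J. Differential Equations* 262, 2017.
17. M. Scheutzow, S. Schulze. Strong completeness and semi-flows for stochastic differential equations with monotone drift. *J. Math. Anal. Appl.* 446, 2017.
18. A. Wintner. The non-local existence problem of ordinary differential equations. *Amer. J. Math.* 67, 1945.

## Appendix A. Forward certification: proofs and quantitative bounds

Call the coefficients *normalized* if they are globally Lipschitz with $|b|\le1$, $|v|\le1$ and $\mathrm{Lip}(v)\le1$. The constant $\mathrm{Lip}(b)$ is finite but arbitrary. In this appendix, $C$ and $c$ depend only on $d$, and $\|\cdot\|_p$ is the $L^p(\mathbb P)$ norm.

We use two standard estimates. The Burkholder–Davis–Gundy constant is $O(\sqrt p)$ [1], so Minkowski's inequality gives
$$
\Big\|\int_s^tY_u\,dW_u\Big\|_p^2\le Cp\int_s^t\|Y_u\|_p^2\,du\qquad(p\ge2). \tag{6}
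$$
Next, let $|F|_0$ be the supremum norm, and let $|F|_{3/4}$ be $|F|_0$ plus the $\frac34$-Hölder seminorm. Let $F$ be a continuous random field vanishing outside $B_3$, let $p\ge12d$, and let $\alpha\in\{\frac14,1\}$. Kolmogorov's chaining argument gives
$$
\|F(x)-F(y)\|_p\le K|x-y|^\alpha\ \ \forall x,y\quad\Longrightarrow\quad\big\||F|_{\alpha-1/4}\big\|_p\le CK. \tag{7}
$$
The constant does not depend on $p$. Indeed, the largest increment between neighbors in the $n$-th dyadic grid has $L^p$ norm at most $CK2^{-n(\alpha-d/p)}$, and $d/p\le\frac1{12}$.

### A.1 Short steps

**Lemma A.1.** *There is $\varepsilon=\varepsilon(d)\in(0,1)$ such that, for normalized coefficients and all $p\ge12d$, $z\in\mathbb R^d$ and $s\ge0$,*
$$
\mathbb P\Big(\sup_{|x-z|\le1}\ \sup_{t\le\varepsilon/p}|X_{s,s+t}(x)-x|\ge1\Big)\le e^{-p}.
$$

*Proof.* Take $z=0$ and $s=0$. Multiply $b$ and $v$ by a $1$-Lipschitz cutoff that equals $1$ on $B_2$ and $0$ outside $B_3$. Now $\mathrm{Lip}(v)\le2$. It suffices to show that, with probability at least $1-e^{-p}$, the modified flow moves no point by more than $\frac12$. On that event it agrees with the original flow on $B_1$.

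Write $X$ for the modified flow, and $\phi$ for the flow with the same $v$ and $W$ but no drift. Let $\delta=\varepsilon/p$, and let $\mathcal D_n$ be the partition of $[0,\delta]$ into $2^n$ equal intervals. For $I=[s,t]$ write $X_I=X_{s,t}$, $\phi_I=\phi_{s,t}$ and $\psi_I=\phi_I-\mathrm{id}$.

*Step 1 (the driftless flow).* Since $p|I|\le1$, estimate (6) and Gronwall's inequality give
$$
\|\psi_I(x)-\psi_I(y)\|_p\le C\sqrt{p|I|}\,|x-y|=C\sqrt\varepsilon\,2^{-n/2}|x-y|\qquad(I\in\mathcal D_n).
$$
Set $H=\sup_n2^{n/3}\max_{I\in\mathcal D_n}|\psi_I|_{3/4}$. By (7),
$$
\|H\|_p\le C\sqrt\varepsilon\sum_{n\ge0}2^{n(1/3+1/p-1/2)}\le C\sqrt\varepsilon.
$$
Put $h=1/200$. By Markov's inequality, we can fix $\varepsilon\le h$, depending only on $d$, so that $\mathbb P(H>h)\le e^{-p}$.

*Step 2 (the finest scales).* Let $e_n=\max_{I\in\mathcal D_n}|X_I-\phi_I|_0$ and $u_n=2^ne_n$. For $I=[s,t]$,
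$$
X_I(x)-\phi_I(x)=\int_Ib(X_{s,u}(x))\,du+M_I(x),
$$
where $M_I(x)=\int_I[v(X_{s,u}(x))-v(\phi_{s,u}(x))]\,dW_u$.

In this step, $C'$ may depend on $p$ and $\mathrm{Lip}(b)$. Gronwall's inequality gives $\|X_{s,u}(x)-\phi_{s,u}(x)\|_p\le C'|I|$, and shows that both flows are Lipschitz in $x$ as maps into $L^p$. By (6),
$$
\|M_I(x)-M_I(y)\|_p\le C'\min\{|I|^{3/2},\,|I|^{1/2}|x-y|\}\le C'|I|^{5/4}|x-y|^{1/4}.
$$
Hence (7) gives
$$
\Big\|2^n\max_{I\in\mathcal D_n}|M_I|_0\Big\|_p\le C'2^{n(1+1/p-5/4)}\le C'2^{-n/6}.
$$
This is summable in $n$. Since $|b|\le1$, we obtain $\limsup_nu_n\le\delta\le h$ almost surely. The constant $C'$ has disappeared in the limit.

*Step 3 (from fine to coarse scales).* Let $I\in\mathcal D_{n-1}$ have first half $I_1$ and second half $I_2$. The flow property gives
$$
X_I-\phi_I=(X_{I_2}-\phi_{I_2})\circ X_{I_1}+(X_{I_1}-\phi_{I_1})+(\psi_{I_2}\circ X_{I_1}-\psi_{I_2}\circ\phi_{I_1}).
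$$
Thus $e_{n-1}\le2e_n+H2^{-n/3}e_n^{3/4}$, and so
$$
u_{n-1}\le u_n+H2^{-n/12}u_n^{3/4}.
$$
Work on $\{H\le h\}$. We have $u_n\le2h$ for all large $n$, and $\sum_{n\ge1}2^{-n/12}<17$. Downward induction gives $u_n\le19h<1$ for all $n\ge0$. Therefore $|X_I-\mathrm{id}|_0\le20h\,2^{-n/3}$ for every $I\in\mathcal D_n$.

For dyadic $t/\delta$, the interval $[0,t]$ is a union of consecutive intervals, at most one from each $\mathcal D_n$. Hence
$$
|X_{0,t}-\mathrm{id}|_0\le20h\sum_{n\ge0}2^{-n/3}\le\tfrac12.
$$
Continuity extends this to all $t\le\delta$. ∎

### A.2 A speed limit at unit scale

**Proposition A.2.** *There is $c=c(d)>0$ such that, for normalized coefficients and all $D\ge1$,*
$$
\mathbb P\Big(\sup_{x\in B_D}\ \sup_{t\le cD}|X_{0,t}(x)-x|\ge D\Big)\le e^{-cD}.
$$

*Proof. Step 1 (exponential moments).* The unit balls centered on $\mathcal Z=d^{-1/2}\mathbb Z^d$ cover $\mathbb R^d$. For $j\ge0$ and $z\in\mathcal Z$, let
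$$
\xi_{j,z}=\sup_{|x-z|\le1}\ \sup_{t\le\varepsilon}|X_{j\varepsilon,j\varepsilon+t}(x)-x|.
$$
For an integer $p\ge12d$, split the time interval into $p$ equal parts. Apply Lemma A.1 on each part at every lattice point within distance $p+1$ of $z$. If none of these events occurs, a trajectory starting within distance $1$ of $z$ moves by less than $1$ on each part. Thus $\mathbb P(\xi_{j,z}>p)\le Cp^{d+1}e^{-p}$, and
$$
\mathbb E\big[(\xi_{j,z}+3)^de^{\xi_{j,z}/2}\big]\le C. \tag{8}
$$

*Step 2 (counting itineraries).* Summing over lattice sequences with $|z_0|\le D+1$, define
$$
S_n=\sum_{z_0,\dots,z_n}\ \prod_{j<n}e^{\xi_{j,z_j}/2}\,\mathbf 1\{|z_{j+1}-z_j|\le\xi_{j,z_j}+2\}.
$$
The families $(\xi_{j,z})_z$ are independent for different $j$. Given $z_j$, the indicator allows at most $C(\xi_{j,z_j}+3)^d$ values of $z_{j+1}$. Summing over $z_n,z_{n-1},\dots$ in turn and using (8) gives $\mathbb ES_n\le C^{n+1}D^d$.

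Take any trajectory from $B_D$, and let $z_j$ be a lattice point within distance $1$ of its position at time $j\varepsilon$. This sequence satisfies all the indicators. The displacement of the trajectory up to time $n\varepsilon$ is at most $\sum_{j<n}\xi_{j,z_j}$. So a displacement of at least $D$ forces $S_n\ge e^{D/2}$, which has probability at most $C^{n+1}D^de^{-D/2}$.

For $n=\lceil cD/\varepsilon\rceil$ and $c$ small, this is at most $e^{-D/4}$ whenever $D\ge D_0(d)$.

*Step 3 (bounded distances).* For $1\le D\le D_0$, cover $B_{D_0}$ by unit balls and apply Lemma A.1 with a fixed large $p$. A displacement of at least $1$ by time $\varepsilon/p$ then has probability at most $\frac12$. Decreasing $c$ gives the claim for all $D\ge1$. ∎

### A.3 Proof of Theorem 3.2

Lowering $a$ only strengthens (3). We may therefore assume admissibility with $C_0=1+|v(0)|/L(1)$. Put $\kappa=L(1)^2$ and $R_k=2^kr$. Let $\tau_k$ be the first time at which the image of $B_r$ reaches radius $R_k$, so that $\tau_0=0$.

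*Step 1 (rescaling at the reachable radius).* Compose $b$ and $v$ with the nearest-point projection onto $B_{R_{k+1}}$. This does not change the motion of $B_r$ before $\tau_{k+1}$. The new coefficients are globally Lipschitz and obey, everywhere, the bounds $a,L,\beta$ evaluated at $R_{k+1}$. With these values, set
$$
\Lambda=2C_0\,\omega/a,\qquad\ell=a/\Lambda,\qquad D=R_k/\ell.
$$
Then $\Lambda\ge2C_0L$ and $a\Lambda\ge\beta$. Admissibility gives $\ell\le R_k$, so $D\ge1$.

The process $\ell^{-1}X_{t/\Lambda^2}$ has coefficients $b(\ell\,\cdot)/(a\Lambda)$ and $v(\ell\,\cdot)/a$, which are normalized. Define
$$
t_k=\frac{cD}{\Lambda^2}=\frac{c\,R_{k+1}}{4C_0\,\omega(R_{k+1})}.
$$
At time $\tau_k$ the image of $B_r$ lies in $B_{R_k}$. To reach radius $R_{k+1}$, some point of $B_{R_k}$ must move by at least $R_k$. The strong Markov property of $W$ and Proposition A.2 give, on $\{\tau_k<\infty\}$,
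$$
\pi:=\mathbb P(\tau_{k+1}-\tau_k\le t_k\mid\mathcal F_{\tau_k})\le e^{-cD}\le\min\{e^{-c},e^{-\kappa t_k}\}.
$$

*Step 2 (Laplace transform).* Let $y=e^{-\kappa t_k}$ and $c'=(1-e^{-c})/2$. We claim that
$$
\mathbb E\big[e^{-\kappa(\tau_{k+1}-\tau_k)}\mid\mathcal F_{\tau_k}\big]\le y+(1-y)\pi\le y^{c'}.
$$
The first inequality is immediate. For $y\le\frac14$, the middle term is at most $2y\le y^{1/2}$. For $y>\frac14$, it is at most $1-2c'(1-y)$, and $1-y\ge\frac12\log(1/y)$. This proves the claim.

*Step 3 (summing over radii).* Iterating and applying Markov's inequality gives
$$
\mathbb P(\tau_k\le t)\le\exp\Big(\kappa t-c'\kappa\sum_{j<k}t_j\Big).
$$
Since $\omega$ is nondecreasing, $R_{j+1}/\omega(R_{j+1})\ge\int_{R_{j+1}}^{R_{j+2}}ds/\omega(s)$. Choose $k$ with $R_k\le R<R_{k+1}$. Then $\{\mathcal R_t(r)\ge R\}\subset\{\tau_k\le t\}$, and (3) follows with $\gamma=cc'\kappa/(4C_0)$.

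Under (4), letting $R\to\infty$ shows that almost surely $\mathcal R_t(r)<\infty$ for all integers $t$ and $r$. This is strong completeness. ∎

## Appendix B. Supercritical envelopes admit exploding flows

### B.1 Proof of Lemma 3.3

We use the time-reversal theorem for smooth compactly supported coefficients [10, Ch. V, Sec. 2]. For fixed $s$, the path
$$
u\longmapsto X_{0,s-u}\big(X_{0,s}^{-1}(z)\big),\qquad0\le u\le s,
$$
solves the Stratonovich form of (1) with the sign of the drift reversed, driven by the Brownian motion $W_{s-u}-W_s$. The Stratonovich drift of (1) is $b-\frac12\sum_k(\nabla v_k)v_k$. The reversed path therefore has generator (5).

(i) Cut off the coefficients smoothly outside $B_{N+1}$. Suppose the reversed path from $z$ stays in $B_N$ and ends at a point $x\in B_r$. Read forward, it is the trajectory of $x$ under the original equation, so $X_s(x)=z$. Letting $N\to\infty$ gives
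$$
\mathbb P(|Z_s^z|\le r)\le\mathbb P(\mathcal R_s(r)\ge|z|)\le\mathbb P(\mathcal R_t(r)\ge|z|)\qquad(s\le t).
$$
Now average over $s$.

(ii) Itô's formula, localized to compact subsets of $\mathcal O$, gives $\mathbb E\int_0^tF(Z_s^z)\,ds\le U(z)+Ct$. By (i) and Markov's inequality, for large $r$,
$$
\mathbb P\big(\mathcal R_t(r)\ge|z_n|\big)\ge1-\frac{\sup_nU(z_n)+Ct}{t\,\inf\{F(z):z\in\mathcal O,\ |z|>r\}}.
$$
Let $n\to\infty$ and then $r\to\infty$. For each $t>0$, it follows that almost surely some point has $\zeta(x)\le t$. ∎

Below we also use Khasminskii's test [11]: if $\mathcal GU\le C$ for some $U\ge0$ that tends to infinity at infinity, then $Z$ does not explode.

### B.2 Proofs of Theorem 3.4 and Proposition 4.2

It suffices to take $d=2$ and $m=4$. Further coordinates can be kept constant, and further noise fields set to zero.

*Step 1 (rotating frames).* Let $(r,\varphi)$ be polar coordinates, $e_r$ the radial unit vector, and $O(\vartheta)$ the rotation by $\vartheta$. Fix smooth functions $\chi_j(r)$ with $\sum_{j\ge0}\chi_j^2=1$ and $|\chi_j'|\le C2^{-j}$. Take $\chi_0$ supported in $[0,2)$ and $\chi_j$ supported in $(2^{j-1},2^{j+1})$ for $j\ge1$.

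Given $\alpha_j,\mu_j\ge0$ and integers $k_j\ge0$, with $\mu_0=k_0=0$, define the smooth coefficients
$$
v=\Big(\sum_{j\text{ even}}\alpha_j\chi_jO(k_j\varphi),\ \sum_{j\text{ odd}}\alpha_j\chi_jO(k_j\varphi)\Big),\qquad b=\sum_j\mu_j\chi_j^2\,e_r.
$$
Supports of the same parity are disjoint, so $vv^\top=A(r)I$ with $A=\sum_j\alpha_j^2\chi_j^2$.

If $f_1,f_2$ are the columns of $O(\vartheta)$ for a function $\vartheta$, then
$$
(\nabla f_1)f_1+(\nabla f_2)f_2=(f_1\cdot\nabla\vartheta)f_2-(f_2\cdot\nabla\vartheta)f_1=O(\pi/2)\nabla\vartheta.
$$
For $\vartheta=k\varphi$ this equals $-(k/r)e_r$. Hence, for a radial function $U$ with $U'=g$,
$$
\mathcal GU=\tfrac12A\Big(g'+\frac gr\Big)+\tfrac12A'g-g\sum_j\chi_j^2\Big(\frac{\alpha_j^2k_j}r+\mu_j\Big). \tag{9}
$$
We will specify $g$ for $r\ge2$, and extend $U$ smoothly and nonnegatively to $B_2$.

*Step 2 (a regular speed).* For $j\ge1$, let $a_j,L_j,\beta_j,\omega_j$ be the values of the envelopes at $2^{j-1}$. Set
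$$
s_j=\min_{1\le i\le j}4^{j-i}\omega_i.
$$
Then $s_j\le\omega_j$ and $s_j\le s_{j+1}\le4s_j$. Since $\omega$ is nondecreasing and $1/\omega$ is integrable,
$$
\sum_j\frac{2^j}{s_j}\le\sum_i\sum_{j\ge i}\frac{2^j4^{i-j}}{\omega_i}=2\sum_i\frac{2^i}{\omega_i}<\infty.
$$
For $r\ge2$ let $s(r)=\sum_{j\ge1}s_j\chi_j^2$. This function is comparable to $s_j$ on the support of $\chi_j$, and $|rs'|\le Cs$. The tail $\Gamma(r)=\int_r^\infty du/s(u)$ is finite and at least $cr/s(r)$. Therefore both
$$
g_0=1\qquad\text{and}\qquad g_1=\frac1{s\sqrt\Gamma}
$$
satisfy $|rg'|\le Cg$. Moreover, $\int_2^\infty g_1=2\sqrt{\Gamma(2)}<\infty$.

*Step 3 (choice of coefficients).* Let $0<\eta\le1/C_0$ and $\lambda_j=s_j/\omega_j\le1$. Take $\alpha_0=0$ and, for $j\ge1$,
$$
\alpha_j=\eta\lambda_ja_j,\qquad\mu_j=\eta\lambda_j\beta_j,\qquad k_j=\lceil2^jL_j/\alpha_j\rceil.
$$
Admissibility gives $\alpha_j\le\eta C_02^jL_j\le2^jL_j$. It follows that
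$$
L_j\le2^{-j}\alpha_jk_j\le2L_j,\qquad2^{-j}\alpha_j^2\le C_0\eta^2s_j.
$$
The first pair of inequalities shows that $|\nabla v|\le CL(R)$ on $B_R$. Also $|v|\le Ca(R)$ and $|b|\le\beta(R)$ there.

On the support of $\chi_j$,
$$
\frac{\alpha_j^2k_j}r+\mu_j\ge\tfrac12\alpha_jL_j+\mu_j\ge\tfrac12\eta s_j.
$$
For $r\ge2$ we also have $A/r+|A'|\le CC_0\eta^2s$. For small $\eta$, formula (9) therefore gives
$$
\mathcal GU\le-\tfrac14\eta\,g\,s\qquad(r\ge2,\ g\in\{g_0,g_1\}).
$$

*Step 4 (explosion).* The choice $g_0$ shows that $Z$ does not explode. With $g_1$, the function $U$ is bounded and $g_1s=\Gamma^{-1/2}\to\infty$. Lemma 3.3(ii) applies with $\mathcal O=\mathbb R^2$.

Finally, replace $(b,v)$ by $(c^2b,cv)$ with $c$ small. This is a linear change of time, and it removes the constants from the envelope bounds. Theorem 3.4 follows. ∎

*Proof of Proposition 4.2.* In Step 1 take $\alpha_j=1$ and $\mu_j=0$ for all $j$, and $k_j=\lceil2^{j(1+\sigma)}\rceil$ for $j\ge1$. Then $A=1$ and (2) holds with $q=0$. Each trajectory is a Brownian motion by Lévy's characterization.

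For $g=r^{-\nu}$, formula (9) gives $\mathcal GU\le r^{-\nu}(C/r-cr^\sigma)$ when $r\ge2$. The choice $\nu=0$ excludes explosion of $Z$. Any $\nu\in(1,\sigma)$ then verifies Lemma 3.3(ii). ∎

### B.3 Proof of Theorem 4.1

*Step 1 (a field supported in a channel).* Write points of the plane as $(x,y)$. For $x\ge1$ and a small $\eta\in(0,1)$, let
$$
w(x)=\eta x^{q-\sigma}\le\eta x,\qquad\theta=y/w(x),\qquad\rho=1-\theta^2.
$$
Choose a smooth $V:\mathbb R\to\mathbb R^2$ supported in $[-2,2]$, with $V(\theta)=(1-\theta^2)(-\theta,1)$ on $[-1,1]$. Choose a smooth $\chi$ that vanishes for $x\le1$ and equals $1$ for $x\ge2$. Define
$$
v(x,y)=\chi(x)\,x^q\,V(\theta),
$$
extended by zero for $x\le1$. Then $|v|\le Cx^q$, $|\partial_xv|\le Cx^{q-1}$ and $|\partial_yv|\le Cx^\sigma/\eta$. Since $q-1\le\sigma$, condition (2) holds.

Zeros of $v$ are fixed points of both the forward and the reversed equation. The local flows are injective, so no other trajectory reaches them. A nonconstant forward trajectory therefore stays in $\{x\ge1,\ |y|\le2x\}$. Its first coordinate is a positive local martingale up to $\zeta$, and hence is almost surely bounded. This proves completeness.

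Likewise, $Z$ cannot reach the boundary of the channel $\mathcal O=\{x>1,\ |\theta|<1\}$, on which $v$ vanishes.

*Step 2 (a Lyapunov function).* For fixed $\nu\ge0$, let $g=x^{-\nu}$ and define on $\mathcal O$
$$
U=\int_1^xs^{-\nu}ds+g\,w\,\Psi(\theta),\qquad\Psi=\tfrac12\theta^2-\tfrac13\log\rho\ge0.
$$
The functions $\rho\Psi$, $\rho\Psi'$ and $\rho^2\Psi''$ are bounded. Use $\partial_x\theta=-(q-\sigma)\theta/x$ and $w/x\le\eta$. With implied constants independent of $\eta$, we get
$$
U_x=g\big(1+O(\eta/\rho)\big),\qquad U_y=g\Psi',\qquad U_{yy}=\frac gw\Psi'',\qquad|U_{xx}|+|U_{xy}|=O\Big(\frac{\eta g}{w\rho^2}\Big).
$$
For $x\ge2$ we have $v=x^q\rho\,(-\theta,1)$ and
$$
(\nabla v)v=\frac{x^{2q}}w\,\rho\,\big[(3\theta^2-1,\,-2\theta)+O(\eta)\big].
$$
Substitution in (5) gives
$$
\mathcal GU=\frac{g\,x^{2q}}w\Big[\tfrac12(\rho^2\Psi')'+\rho(3\theta^2-1)+O(\eta)\Big].
$$
Since $\rho^2\Psi'=\theta\rho^2+\frac23\theta\rho$, the two explicit terms add up to
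$$
\big(\tfrac56-4\theta^2+\tfrac52\theta^4\big)+\big(-1+4\theta^2-3\theta^4\big)=-\tfrac16-\tfrac12\theta^4.
$$
Also $x^{2q}/w=x^{q+\sigma}/\eta$. Fix $\eta$ small enough for the two values of $\nu$ used below. Then
$$
\mathcal GU\le-x^{q+\sigma-\nu}\qquad(x\ge2). \tag{10}
$$
For $1<x<2$ we have $|v|+|(\nabla v)v|\le C\rho$, $|\nabla U|\le C/\rho$ and $|\nabla^2U|\le C/\rho^2$. Hence $\mathcal GU\le C$ there.

*Step 3 (conclusion).* Taking $\nu=0$ gives $U\ge x-1$ and $\mathcal GU\le C$. Since $|y|\le x$ in $\mathcal O$, the process $Z$ does not explode.

If $q+\sigma>1$, take $1<\nu<q+\sigma$. Then $U$ is bounded along the points $(n,0)$, and (10) verifies Lemma 3.3(ii) with $F=x^{q+\sigma-\nu}$. This proves (i).

If $q+\sigma\le1$, take $\nu=q+\sigma$. Then $\mathcal GU\le-1+C\mathbf 1_{B_3}$ on $\mathcal O$. Start $Z$ at $(R,0)$ and put $t=t(R)=2U(R,0)$. Itô's formula gives
$$
C\int_0^t\mathbb P(|Z_s|\le3)\,ds\ge t-U(R,0)=t/2.
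$$
Lemma 3.3(i) now yields $\mathbb P(\mathcal R_t(3)\ge R)\ge1/(2C)$, which proves (ii). ∎
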